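# Near-Optimal Ranking from Pairwise Preferences, One Comparison at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Query-efficient approximation schemes for *learning to rank from pairwise preferences* rank all $n$ items before they report the order of any two. We ask what a single comparison costs. Separate calls share only a random tape, and their answers must fit one ranking $\pi$. We consider arbitrary unweighted tournaments and the class of all permutations, and the cost and query bounds are in expectation. Our main results: (1) A ranking of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be accessed with $\mathrm{poly}(1/\varepsilon)\log n$ preference queries per comparison, on average over pairs. Items that lie at least $\ell$ positions apart in $\pi$ are compared with $\mathrm{poly}(1/\varepsilon)\,n/\ell$ queries. (2) For fixed $\varepsilon$ both bounds are optimal, even among methods with any finite approximation ratio. (3) The same algorithm estimates the optimal error rate with a number of queries independent of $n$. For fixed $\varepsilon$, it also maintains a near-optimal ranking in $O(\log^2 n)$ time per preference reversal, for reversals fixed in advance.

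## 1 Introduction

Pairwise preferences need not be transitive. Finding a linear order that contradicts the fewest of them is the problem of *Minimum Feedback Arc-Set in Tournaments* (MFAST). QuickSort gives an expected 3-approximation [4] with $O(n\log n)$ expected queries [5], and Kenyon-Mathieu and Schudy [11] gave a PTAS that reads the whole tournament.

Ailon [1] obtained a $(1+\varepsilon)$-approximation from $n\,\mathrm{poly}(\log n,1/\varepsilon)$ queries. Ailon, Begleiter and Ezra [2, 3] improved the bound to $O(\varepsilon^{-3}n\log^5 n)$. They repeatedly refine a ranking $\pi$, sampling a pair with probability roughly proportional to $1/\delta_\pi(u,v)$, where $\delta_\pi(u,v)$ is the distance between $u$ and $v$ in $\pi$.

In their formulation, the input $h$ and the output $\pi$ are both functions on pairs. The input is given by an oracle, while the output is written out in full. This suggests a question: *can an oracle for $h$ be turned into an oracle for a near-optimal $\pi$, and what does one call cost?* Their method does not answer it, because each iteration needs the entire previous ranking.

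We show that for fixed $\varepsilon$ the cost is of order $n/\delta_\pi(u,v)$, which is $n$ times their harmonic sampling weight. Averaged over pairs, this is $\Theta(\log n)$. The lower bound uses only that the answers are consistent and that transitive inputs are reproduced. Near-optimality therefore costs only a factor depending on $\varepsilon$.

Our algorithm is QuickSort with a constant-size random *jury* that may overrule the pivot. From [11, 1] we borrow the plan of splitting nearly transitive sets, finishing the others with an additive scheme, and arguing by single-element moves. The additive step adapts Goldreich, Goldwasser and Ron [10]; see also [9]. The new ingredients are the splitting rule and a structural property of optimal rankings. Together they let us sum the losses over all levels of the recursion without a factor depending on $n$.

The access model is that of local computation algorithms [13] and local reconstruction [14]. Close in spirit is the local correlation clustering of [6], whose guarantees include an additive $\varepsilon n^2$ term. For ranking, a local simulation of QuickSort inherits its factor 3, and additive schemes give no multiplicative guarantee when $\mathrm{OPT}=o(n^2)$. We know of no earlier $(1+\varepsilon)$-approximation that answers an average comparison with $o(n)$ queries. We do not optimize the polynomial in $1/\varepsilon$, and unlike [2, 3] we do not treat restricted classes of permutations.

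## 2 Local Rankers

Let $h$ be a tournament on a set $V$ of $n\ge2$ elements. Write $u\to v$ if $u$ is preferred to $v$; the relation $v\to v$ never holds. For an order $\sigma$ of $U\subseteq V$, let $\sigma(u)\in\{1,\dots,|U|\}$ be the position of $u$. The *length* of a pair is $\delta_\sigma(u,v)=|\sigma(u)-\sigma(v)|$.

A pair is a *back arc* if its later element is preferred to its earlier one. The *cost* of $\sigma$ is the size of its set $B(\sigma)$ of back arcs. Let $\mathrm{OPT}(U)$ be the minimum cost of an order of $U$, and put $\mathrm{OPT}=\mathrm{OPT}(V)$. For an order $\pi$ of $V$ we write the cost as $\mathbf d(\pi,h)$.

**Definition 2.1.** A *local ranker* receives a pair $\{u,v\}$, oracle access to $h$, and an unbounded read-only random tape independent of $h$. It returns an order for the pair and keeps no state between calls. For every $h$ and almost every tape, its answers must form a linear order $\pi$ of $V$. We write $Q(u,v)$ for the number of $h$-queries in the call.

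Our algorithm has a parameter $\theta$, the reciprocal of a sufficiently large integer. Put
$$k=\theta^{-5},\qquad q=\theta^{-6},\qquad K=3q^7 .$$
Constants in $O(\cdot)$ are absolute. A *draw* from $U$ is a uniform element of $U$, independent of all other draws.

**Algorithm 2.1** Rank$(U)$

1. If $|U|\le K$ (we call $U$ *small*), query all its pairs and return an optimal order.
2. Draw $k$ triples from $U$. If one of them is a directed triangle, return Bucket$(U)$.
3. Otherwise let $(L,p,R)=$ Split$(U)$, and return Rank$(L)$, then $p$, then Rank$(R)$.

**Split.** Draw a pivot $p$ and a jury $a_1,\dots,a_k$. Let $\hat s(v)=|\{i:a_i\to v\}|/k$, an estimate of the relative position of $v$. For $y\in[0,1]$ define
$$\hat c_u(y)=\frac{|\{i:\hat s(a_i)<y,\ u\to a_i\}|+|\{i:\hat s(a_i)\ge y,\ a_i\to u\}|}{k},$$
$$\hat G_u(y)=\min_{z\in[y,1]}\hat c_u(z)-\min_{z\in[0,y]}\hat c_u(z).$$
Thus $\hat G_u(y)$ estimates how much $u$ gains by lying to the left of $y$. An element $u\ne p$ goes to $L$ if $\hat G_u(\hat s(p))>30\theta$, and to $R$ if $\hat G_u(\hat s(p))<-30\theta$. Otherwise it *follows the pivot*: it goes to $L$ if $u\to p$, and to $R$ if $p\to u$.

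**Bucket.** An assignment $b:U\to[q]$ *violates* an arc $v\to u$ if $b(u)\le b(v)$. Give every element an independent uniform *group* in $[q]$, and take lists $S_1,\dots,S_q$ of $q^3$ draws each. Every labelling of the $q^4$ list entries by buckets in $[q]$ defines a *candidate* assignment: an element of group $i$ takes the bucket that violates the fewest of its arcs with the labelled entries of $S_i$. Draw $q^7$ further ordered pairs, and select the candidate for which the fewest of them are violated arcs. Order $U$ by this candidate's buckets.

All ties are broken by fixed rules, and elements in the same bucket are ordered by name.

**Theorem 2.2.** *Let $\varepsilon\in(0,1)$. For a suitable $\theta=\Theta(\varepsilon^2)$, the order $\pi=\mathrm{Rank}(V)$ can be accessed by a local ranker such that, for every tournament $h$:*

*(a) $\mathbb E\,\mathbf d(\pi,h)\le(1+\varepsilon)\mathrm{OPT}$.*

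*(b) For all $u\ne v$ and $\ell\ge1$, $\ \mathbb E\big[Q(u,v)\,\mathbf 1_{\delta_\pi(u,v)\ge\ell}\big]\le \mathrm{poly}(1/\varepsilon)\,n/\ell$.*

*(c) For every $u$, $\ \frac1{n-1}\sum_{v\ne u}\mathbb E\,Q(u,v)\le\mathrm{poly}(1/\varepsilon)\log n$.*

We prove (a) in Sections 3 and 4. Parts (b) and (c), and the matching lower bounds, are proved in Section 5.

## 3 A Structural Property: Optimal Rankings Make Short Mistakes

Fix a set $U$ of size $m$. For an order $\tau$ of $U$ let
$$\Phi(\tau)=\sum_{e\in B(\tau)}\sqrt{\delta_\tau(e)} .$$
Although the cost ignores the lengths of back arcs, minimizing it also minimizes $\Phi$ up to a constant factor.

**Lemma 3.1.** *If $\sigma$ has minimum cost, then $\Phi(\sigma)\le26\,\Phi(\tau)$ for every order $\tau$ of $U$.*

*Proof.* Let $I$ be the set of pairs on which $\sigma$ and $\tau$ disagree. Cut $\tau$ into intervals, and let $I'\subseteq I$ consist of the pairs separated by the cuts. Listing the intervals in their $\tau$-order, each ordered internally by $\sigma$, changes $\sigma$ exactly on $I'$. By optimality, $\sigma$ is correct on at least half of $I'$. So $|I'|$ is at most twice the number of separated pairs in $B(\tau)$.

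Now cut at every $T$-th gap, with a uniformly random offset. A pair $e$ is separated with probability $\min\{\delta_\tau(e),T\}/T$, so
$$\sum_{e\in I}\min\{\delta_\tau(e),T\}\le2\sum_{e\in B(\tau)}\min\{\delta_\tau(e),T\}.$$
The square root is increasing, concave and zero at zero. On $\{0,\dots,m\}$ it is therefore a nonnegative combination of the functions $\min\{\cdot,T\}$, $T=1,\dots,m$. Hence
$$\sum_{e\in I}\sqrt{\delta_\tau(e)}\le2\Phi(\tau).\tag{3.1}$$

We pass from inversions to displacements, as Diaconis and Graham [7] do. Let $D_u=|\sigma(u)-\tau(u)|$. The element $u$ belongs to at least $D_u$ pairs of $I$ whose other elements all lie on one side of $u$ in $\tau$. These pairs have distinct $\tau$-lengths, whose square roots sum to at least $\frac23D_u^{3/2}$. Each pair is counted for at most two elements, so (3.1) gives
$$\sum_uD_u^{3/2}\le6\Phi(\tau).$$

Finally, $B(\sigma)\subseteq B(\tau)\cup I$. Write a pair in this union as $e=\{u,v\}$ with $D_u\ge D_v$, so that $\delta_\sigma(e)\le3\max\{\delta_\tau(e),D_u\}$. By (3.1), the pairs with $\delta_\tau(e)\ge D_u$ contribute at most $3\sqrt3\,\Phi(\tau)$ to $\Phi(\sigma)$. For each $u$ there are at most $2D_u$ other pairs, and together these contribute at most $2\sqrt3\sum_uD_u^{3/2}\le12\sqrt3\,\Phi(\tau)$. Since $15\sqrt3<26$, the lemma follows. ∎

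Let $t(U)$ be the number of directed triangles in $U$. Up to its constant, the second bound below is due to Fox and Sudakov [8].

**Lemma 3.2.** *Every order $\tau$ of $U$ satisfies $t(U)\le3\sum_{e\in B(\tau)}\delta_\tau(e)$. Also, $\mathrm{OPT}(U)^2\le4m\,t(U)$.*

*Proof.* Charge each triangle to a longest back arc $e$ in it. The third element either lies between the ends of $e$, or is joined to one of them by a back arc no longer than $e$. This leaves at most $3\delta_\tau(e)$ choices.

For the second bound, sort $U$ by in-degree, obtaining $d_0\le\dots\le d_{m-1}$. Counting transitive triples gives $t(U)=\binom m3-\sum_i\binom{d_i}2$. Starting from $d_i=i$, each back arc between indices $i<j$ raises $d_i$ by one and lowers $d_j$ by one. Therefore
$$2t(U)=\sum_i(i+d_i)(i-d_i)=\sum_{\text{back arcs }i<j}(j-i+d_j-d_i)\ge\sum_{\text{back arcs }i<j}(j-i).$$
Fewer than $m$ pairs have any given length, so the $r$-th shortest back arc has length at least $r/m$. The last sum is thus at least $\mathrm{OPT}(U)^2/(2m)$. ∎

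## 4 The Approximation Guarantee

We call the nonempty sets passed to Rank *nodes*. For a node $U$, let $\mathrm{cr}(U)$ count the back arcs of $\pi$ that lie inside $U$ but inside no child of $U$. Define
$$\mathrm{loss}(U)=\mathrm{cr}(U)+\sum_{U'\text{ child of }U}\mathrm{OPT}(U')-\mathrm{OPT}(U)\ \ge0 .$$
Summing over all nodes gives
$$\sum_U\mathrm{cr}(U)=\mathbf d(\pi,h),\qquad \sum_U\mathrm{loss}(U)=\mathbf d(\pi,h)-\mathrm{OPT}.\tag{4.1}$$

Small nodes have no loss. Fix a node $U$ of size $m>K$ and an optimal order $\sigma$ of $U$, and put
$$W=\sum_{e\in B(\sigma)}\min\{\delta_\sigma(e)/m,\ \theta\}.$$
We will show that the expected loss at $U$ is $O(W)$. Since $\min\{x,\theta\}\ge\theta x$ on $[0,1]$, Lemma 3.2 gives
$$t(U)\le3mW/\theta.\tag{4.2}$$

We use the following observation twice. When several elements are moved at once, the change in cost is at most the sum of the changes caused by moving each one alone, plus 3 for every pair of moved elements. Indeed, such a pair contributes at most $1$ to the true change and at least $-2$ to the sum, and all other pairs are counted exactly.

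### 4.1 The bucket step

**Lemma 4.1.** *The order returned by Bucket$(U)$ has expected cost at most $\mathrm{OPT}(U)+O(m^2/q)$.*

*Proof.* We use the hybrid argument of [10]. Let $C(b)$ count the arcs violated by $b$. Ordering by the buckets of $b$ costs at most $C(b)$. Cutting $\sigma$ into $q$ nearly equal intervals gives an assignment $b_0$ with $C(b_0)\le\mathrm{OPT}(U)+m^2/q$.

Obtain $b_i$ from $b_{i-1}$ by labelling $S_i$ according to $b_{i-1}$ and reassigning group $i$ by the candidate rule. Then $b_q$ is a candidate.

The list $S_i$ is independent of $b_{i-1}$ and of the groups. For a given element and bucket, it estimates the number of that element's violated arcs, divided by $m$, without bias and with variance at most $1/(4q^3)$. The expected maximum error over the $q$ buckets is at most $\sqrt{q/(4q^3)}=1/(2q)$. Reassigning that element alone therefore raises $C$ by at most $m/q$ in expectation. The expected number of pairs that share a group is $\binom m2/q$. By the observation above, $\mathbb E\,C(b_q)\le\mathrm{OPT}(U)+O(m^2/q)$.

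There are at most $q^{q^4}$ candidates. By Hoeffding's inequality and a union bound, the final sample estimates all their values $C(b)/m^2$ with expected maximum error $O(\sqrt{q^4\log q/q^7})=O(1/q)$. The selected candidate is thus worse than $b_q$ by $O(m^2/q)$ in expectation. ∎

### 4.2 The split step

**Lemma 4.2.** *Suppose that $\mathrm{OPT}(U)\le\theta^2m^2/2$. Then Split$(U)$ has expected loss $O(W)$. With probability at least $1/8$, both $L$ and $R$ have size at most $3m/4$.*

*Proof.* Let $\deg(v)$ be the number of back arcs of $\sigma$ at $v$. Call $v$ *heavy* if $\deg(v)>\theta m$, and *light* otherwise. At most $\theta m$ elements are heavy.

Let $\mathrm{In}(v)=\{w\in U:w\to v\}$ and $\mathrm{Out}(v)=\{w\in U:v\to w\}$. Define the *level* $x(v)=(\sigma(v)-1)/m$ and the score $s(v)=|\mathrm{In}(v)|/m$. For light $v$ we have $|s(v)-x(v)|\le\theta$.

The exact counterparts of the jury's estimates are
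$$c_u(y)=\frac{|\{v\in\mathrm{Out}(u):x(v)<y\}|+|\{v\in\mathrm{In}(u):x(v)\ge y\}|}{m},$$
$$G_u(y)=\min_{z\in[y,1]}c_u(z)-\min_{z\in[0,y]}c_u(z).$$
Moving $u$ alone to level $y$ changes the cost by $m(c_u(y)-c_u(x(u)))$. As $\sigma$ is optimal, $c_u$ is minimized at $x(u)$.

Set $y_p=x(p)$ if $p$ is light, and $y_p=s(p)$ if $p$ is heavy. Let $P=\{v:x(v)<y_p\}$. Then $G_u(y_p)\ge0$ for $u\in P$, and $G_u(y_p)\le0$ for $u\notin P$. In both cases
$$r_u=m\,|G_u(y_p)|$$
is the cost of moving $u$ alone to its best level on the other side of $y_p$. If $p$ is light, moving $u$ to level $x(p)$ shows that
$$r_u\le\delta_\sigma(u,p).\tag{4.3}$$

Let $M=(R\cap P)\cup(L\setminus P)$ be the set of *misplaced* elements. Let $Z_p$ consist of the elements $u\ne p$ with $r_u\le60\theta m$; when $p$ is light, we also require $\{u,p\}\in B(\sigma)$. Put $M_1=M\setminus Z_p$. We show that misplacing elements of $Z_p$ is cheap, and that other elements are rarely misplaced.

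*Step 1: repairing $\sigma$.* Move $p$ to level $y_p$, and move each misplaced element to its best level on the side to which it was sent. At equal levels put moved elements first, and among them put $L$ before $p$ before $R$. The resulting order lists $L$, then $p$, then $R$, so its excess cost over $\sigma$ bounds the loss.

Moving $p$ alone costs nothing if $p$ is light, and at most $m$ otherwise. There are at most $|M|^2\le|Z_p|^2+2m|M_1|$ pairs of moved elements, and $r_u\le m$ for every $u$. Hence
$$\mathrm{loss}(U)\le m\mathbf 1_{p\text{ heavy}}+\sum_{u\in Z_p}r_u+3|Z_p|^2+7m|M_1|.\tag{4.4}$$

*Step 2: the first three terms.* Let
$$w_p=\sum_{e\in B(\sigma):\,p\in e}\min\{\delta_\sigma(e),\theta m\},$$
so that $\mathbb E\,w_p=2W$. The $i$-th shortest back arc at $p$ has length at least $i/2$. Thus
$$w_p\ge\tfrac14\min\{\deg(p),\theta m\}^2.\tag{4.5}$$

Moving $u$ past $j$ elements costs at least $j-2\deg(u)$. A light member of $Z_p$ is therefore separated from the boundary of $P$ by at most $62\theta m$ elements. Allowing for heavy members, we get $|Z_p|\le2(62\theta m+1)+\theta m\le127\theta m$.

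If $p$ is heavy, the first three terms of (4.4) are $O(\theta^2m^2)$, since $m>\theta^{-2}$. By (4.5) this is $O(w_p)$. If $p$ is light, then also $|Z_p|\le\deg(p)$, so $|Z_p|^2=O(w_p)$, and (4.3) gives $\sum_{u\in Z_p}r_u\le60w_p$. The three terms thus have expectation $O(W)$.

*Step 3: a faithful jury keeps $u$ out of $M_1$.* Given $u$ and $p$, call the jury *faithful* if each of the following sets has jury frequency within $\theta$ of its density in $U$:

- $H$, $H\cap\mathrm{In}(u)$ and $H\cap\mathrm{Out}(u)$, for every prefix $H$ of $\sigma$;
- the set of heavy elements;
- $\mathrm{In}(p)$ and $\mathrm{In}(a_1),\dots,\mathrm{In}(a_k)$.

The Dvoretzky–Kiefer–Wolfowitz inequality [12] states that the empirical distribution function of $N$ i.i.d. real variables has maximum error exceeding $\eta$ with probability at most $2e^{-2N\eta^2}$. The list above needs $k+5$ applications of it, one for each of the three nested families and one for each remaining set.

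Condition on $u$, on $p$ and on any three specified jurors. When treating $\mathrm{In}(a_i)$, condition on $a_i$ as well. At least $k-4$ jurors remain independent and uniform, and the fixed ones affect a frequency by at most $4/k\le\theta/2$. So even under this conditioning, the jury is unfaithful with probability at most
$$\zeta:=2(k+5)e^{-(k-4)\theta^2/2}\le\theta^2/(k+2)^3,\tag{4.6}$$
where the inequality holds for sufficiently small $\theta$.

Suppose the jury is faithful. Every light juror has $|\hat s(a_i)-x(a_i)|\le2\theta$. The conditions $\hat s(a_i)<y$ and $x(a_i)<y$ can therefore differ only for heavy jurors and for jurors with $x(a_i)\in[y-2\theta,y+2\theta)$. These have frequencies at most $2\theta$ and $7\theta$, respectively. With $x(a_i)$ in place of $\hat s(a_i)$, the formula for $\hat c_u(y)$ is within $3\theta$ of $c_u(y)$. It follows that $|\hat c_u-c_u|\le12\theta$ and $|\hat G_u-G_u|\le24\theta$ on $[0,1]$.

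Moreover $|\hat s(p)-y_p|\le2\theta$, and $|G_u(y)-G_u(y')|\le2(|y-y'|+1/m)$ for all $y,y'$. Hence
$$|\hat G_u(\hat s(p))-G_u(y_p)|\le30\theta.\tag{4.7}$$

Let $u\in R\cap P$. Since $G_u(y_p)\ge0$, (4.7) shows that the jury did not send $u$ to $R$. So $u$ followed the pivot, which means that $p\to u$ and $\hat G_u(\hat s(p))\le30\theta$. By (4.7), $r_u\le60\theta m$. If $p$ is light, then $u$ precedes $p$ in $\sigma$, so $\{u,p\}$ is a back arc. Thus $u\in Z_p$. The case $u\in L\setminus P$ is symmetric.

*Step 4: the last term.* Step 3 gives $\mathbb E|M_1|\le\zeta m$, but we need a bound proportional to $W$.

Suppose that $u,p,a_1,\dots,a_k$ span no directed triangle, so that $h$ is transitive on them. Then $a_i\to u$ implies $\hat s(a_i)<\hat s(u)$, and $u\to a_i$ implies $\hat s(a_i)\ge\hat s(u)$. Thus $\hat c_u(\hat s(u))=0$. If $u\to p$, then $\hat s(u)\le\hat s(p)$, so $\hat G_u(\hat s(p))\ge0$ and $u\in L$. Likewise, $p\to u$ implies $u\in R$. If in addition $p$ is light and $u\in M_1$, then $\{u,p\}$ is a back arc, and by (4.3) its length exceeds $60\theta m$.

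Consequently, $u\in M_1$ requires an unfaithful jury together with one of three events:

1. The pivot $p$ is heavy.
2. The pair $\{u,p\}$ is a back arc longer than $\theta m$.
3. Some three of $u,p,a_1,\dots,a_k$ form a directed triangle.

Take $u$ to be a further draw from $U$. By (4.5) and Markov's inequality, the first event has probability at most $8W/(\theta^2m^2)$. The second has probability at most $2W/(\theta m^2)$. Each of the $\binom{k+2}3$ triples in the third is a directed triangle with probability $6t(U)/m^3$. The bound (4.6) holds conditionally on either of the first two events, and on any one triple being a triangle. Using (4.2), we obtain
$$m\,\mathbb E|M_1|=m^2\Pr[u\in M_1]\le\zeta W\Big(\frac8{\theta^2}+\frac2\theta+\frac{3(k+2)^3}\theta\Big)\le13W.$$
With (4.4) and Step 2, this proves the bound on the loss.

*Step 5: balance.* With probability at least $1/4$, the pivot is light and $x(p)\in[1/3,2/3]$. Given such a pivot, $|Z_p|\le\theta m$ and $\mathbb E|M_1|\le\zeta m$. So with conditional probability at least $1/2$ we have $|M|\le(\theta+2\zeta)m\le m/12$, and then $|L|,|R|\le3m/4$. ∎

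### 4.3 Summing over the recursion

Say that a node $U$ *makes progress* if it has no child larger than $3|U|/4$. In particular, leaves make progress.

**Lemma 4.3.** *Given the random choices of its ancestors, every node makes progress with probability at least $1/8$, and every node that is not small has expected loss $O(W)$.*

*Proof.* Small nodes are leaves, so let $m>K$. By (4.2), the triangle test sends $U$ to Bucket with probability at most $6k\,t(U)/m^3\le18kW/(\theta m^2)$. By Lemma 4.1, this branch contributes $O(kW/(\theta q))=O(W)$ to the expected loss.

If $\mathrm{OPT}(U)\le\theta^2m^2/2$, Lemma 4.2 handles the other branch and gives the claim about progress.

Otherwise Lemma 3.2 gives $t(U)\ge\theta^4m^3/16$, and (4.2) gives $W\ge\theta^5m^2/48$. The test then finds no triangle with probability at most $e^{-3k\theta^4/8}\le\theta^5$. So $U$ is a leaf with probability at least $1-\theta^5$. Since the loss never exceeds $m^2$, the Split branch contributes at most $\theta^5m^2\le48W$. ∎

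The bound $W\le\theta\,\mathrm{OPT}(U)$ would cost $O(\theta)\mathrm{OPT}$ at every depth of the recursion. Lemma 3.1 removes this dependence on the depth.

*Proof of Theorem 2.2(a).* Let $\phi(U)=\min_\tau\Phi(\tau)/\sqrt{|U|}$, where $\tau$ ranges over the orders of $U$. Since $\min\{x,\theta\}\le\sqrt{\theta x}$, Lemma 3.1 gives $W\le26\sqrt\theta\,\phi(U)$.

Concatenating the orders that minimize $\Phi$ in the children, with the pivot between them, shows that
$$\phi(U)\le\mathrm{cr}(U)+\sum_{U'\text{ child of }U}\sqrt{|U'|/|U|}\ \phi(U').\tag{4.8}$$
For a leaf, (4.8) follows by taking $\tau$ to be the returned order. Define
$$\mathrm{gain}(U)=2\,\mathrm{cr}(U)+\sum_{U'\text{ child of }U}\phi(U')-\phi(U).$$
By (4.8), the gain is nonnegative. If $U$ makes progress, multiplying (4.8) by $2/\sqrt3$ shows that the gain is at least $(2/\sqrt3-1)\phi(U)\ge\phi(U)/7$.

By Lemma 4.3, the conditional expected gain at $U$ is at least $\phi(U)/56$. The conditional expected loss is therefore at most $C\sqrt\theta$ times the conditional expected gain, for an absolute constant $C$. The gains telescope to $2\mathbf d(\pi,h)-\phi(V)$. Summing over nodes and using (4.1),
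$$\mathbb E\,\mathbf d(\pi,h)-\mathrm{OPT}\le2C\sqrt\theta\ \mathbb E\,\mathbf d(\pi,h).$$
Choose $\theta=\Theta(\varepsilon^2)$ small enough that $2C\sqrt\theta\le\varepsilon/2$. Then $\mathbb E\,\mathbf d(\pi,h)\le\mathrm{OPT}/(1-\varepsilon/2)\le(1+\varepsilon)\mathrm{OPT}$. ∎

## 5 The Query Complexity of a Comparison

### 5.1 Running the algorithm locally

A node that is not small uses at most $K$ draws. Once all pairs among the draws have been queried, the side or bucket of any element is determined by comparing that element with the draws.

Name each node by its left–right path from the root. For every name, the tape holds three independent objects: an infinite sequence of independent uniform elements of $V$, a uniform permutation of $V$, and a uniform group for each element of $V$. The draws of a node $U$ are the first $K$ terms of its sequence that lie in $U$. They have the required distribution, and the tape and $h$ determine $\pi$ almost surely.

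Suppose that the ancestors of $U$ have been opened, in the sense defined next. We can then test whether an element lies in $U$ by routing it down from the root until it reaches $U$ or leaves the path to $U$. To *open* $U$, we do the following.

1. Scan the node's permutation until $K+1$ members of $U$ are found or $V$ is exhausted. If at most $K$ are found, then $U$ is small and fully known, and we query all its pairs.
2. Otherwise scan the node's sequence to obtain its draws, and query all pairs among them.

To compare $u$ and $v$, open the nodes that contain both, starting from the root. Stop when a split decides their order or a leaf is reached. The answer agrees with $\pi$, so this procedure is a local ranker.

*Proof of Theorem 2.2(b), (c).* Fix $u$. Let $U_j$ be the node of depth $j$ that contains $u$, and let $n_j$ be its size, with $n_j=0$ if there is no such node.

Condition on the random choices above $U_j$, and suppose $n_j>0$. Testing an element $w$ costs at most $K|\{i<j:w\in U_i\}|$ queries. These costs sum over $w\in V$ to at most $K\sum_{i<j}n_i$. The permutation scan reaches each $w$ with probability at most $(K+1)/n_j$. By Wald's identity, the sequence scan meets each $w$ an expected $K/n_j$ times. Opening $U_j$ and routing two elements through it thus has conditional expected cost
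$$O(K^2)\sum_{i\le j}n_i/n_j.\tag{5.1}$$

Lemma 4.3 has two consequences. First,
$$\mathbb E\,n_i\le(31/32)^i\,n,\qquad\text{so}\qquad\sum_i\mathbb E\,n_i\le32n.\tag{5.2}$$
Second, given the choices above $U_i$, and for any $y>0$, the expected number of $j\ge i$ with $n_j\in(y,4y/3]$ is at most 8. Sum this over a geometric sequence of values $y$. Under the same conditioning, the expected number of $j\ge i$ with $n_j>0$ is $O(\log n)$, and the expected sum of $1/n_j$ over all $j\ge i$ with $n_j>\ell$ is at most $32/\ell$.

Every node occupies consecutive positions of $\pi$. So if $\delta_\pi(u,v)\ge\ell$, the call opens only nodes with $n_j>\ell$. By (5.1) and (5.2),
$$\mathbb E\big[Q(u,v)\mathbf 1_{\delta_\pi(u,v)\ge\ell}\big]\le O(K^2)\ \mathbb E\sum_in_i\sum_{j\ge i:\,n_j>\ell}\frac1{n_j}=O(K^2n/\ell).$$

A uniform $v\ne u$ lies in $U_j$ with probability at most $n_j/n$. The average cost is therefore at most
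$$O(K^2)\ \mathbb E\sum_i\frac{n_i}n\,\big|\{j\ge i:n_j>0\}\big|=O(K^2\log n).\tag{5.3}$$
As $K=\mathrm{poly}(1/\varepsilon)$, both claims follow. ∎

### 5.2 A matching lower bound

A ranker with any finite expected approximation ratio reproduces every transitive input almost surely. A weaker assumption suffices for the lower bound.

**Theorem 5.1.** *Let $n\ge3$, and suppose that a local ranker reproduces each transitive input with probability at least $5/6$. Let $h$ be a uniformly random linear order, and let $u,v$ occupy its positions $i$ and $i+\ell$, where $\ell\ge2$. Then*
$$\mathbb E\,Q(u,v)\ge\frac{n-2}{288\,\ell}.$$
*In particular, on some transitive input the expected cost, averaged over pairs, is $\Omega(\log n)$.*

*Proof.* Choose a uniform set $Z$ of $\ell+1$ elements to fill positions $i,\dots,i+\ell$, and place the other elements uniformly in the remaining positions. Choose distinct $z_0,z_1,z_2\in Z$ uniformly. For each $j$ modulo 3, let $h_j$ be the linear order in which $Z$ starts with $z_j$, ends with $z_{j+1}$, and is otherwise arranged uniformly. Each triple $(h_j,z_j,z_{j+1})$ is distributed as $(h,u,v)$.

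Let $h'$ be a tournament that agrees with these orders on all pairs not contained in $Z$, and in which $z_0\to z_1\to z_2\to z_0$. Using one tape, run the call $\{z_j,z_{j+1}\}$ on $h_j$ for each $j$. If such a call makes no query involving another element of $Z$, it behaves identically on $h'$. The three answers on $h'$ cannot form a cycle. So almost surely, one of the three calls either contradicts its $h_j$ or touches another element of $Z$.

Hence, with probability at least $1/3-1/6=1/6$, the call $\{u,v\}$ on $h$ touches an element lying between $u$ and $v$.

The positions of the successive new elements that the call touches form a uniform sample without replacement from the other $n-2$ positions. Its first $T$ queries touch at most $2T$ new elements, so they find one between $u$ and $v$ with probability at most $2T\ell/(n-2)$. For $T=\lfloor(n-2)/(24\ell)\rfloor$ this is at most $1/12$. Thus $Q(u,v)\ge T+1$ with probability at least $1/12$, which proves the bound.

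There are $n-\ell$ pairs of length $\ell$, and summing over $\ell$ gives the last claim. ∎

## 6 Applications

Throughout this section $\varepsilon\in(0,1)$. We first run the algorithm in full.

**Corollary 6.1.** *A ranking of expected cost at most $(1+\varepsilon)\mathrm{OPT}$ can be written out with $\mathrm{poly}(1/\varepsilon)\,n\log n$ expected queries, in expected time $\mathrm{poly}(1/\varepsilon)\,n\log n+2^{\mathrm{poly}(1/\varepsilon)}n$.*

*Proof.* Run Algorithm 2.1 with explicit sets. By (5.2), each element lies in $O(\log n)$ nodes in expectation, and it takes $\mathrm{poly}(K)$ work at each of them. There are at most $n$ leaves, and the exhaustive search in each takes $2^{\mathrm{poly}(K)}$ time. ∎

Locality also lets us measure how far $h$ is from transitive without ranking $V$. Put $\nu=\mathrm{OPT}/\binom n2$.

**Corollary 6.2.** *Given $\gamma\in(0,1)$, one can compute $\hat\nu$ such that $|\hat\nu-\nu|\le\varepsilon(\nu+\gamma)$ with probability at least $2/3$, using $\mathrm{poly}(1/\varepsilon)\,\gamma^{-1}\log(2/\gamma)$ queries in expectation.*

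*Proof.* Use the local ranker with parameter $\varepsilon/100$, and let $\nu_\pi=\mathbf d(\pi,h)/\binom n2$. Markov's inequality, applied to $\nu_\pi-\nu\ge0$, gives $\nu_\pi\le(1+\varepsilon/10)\nu$ with probability at least $0.9$.

Let $\hat\nu$ be the fraction of back arcs of $\pi$ among $N=\lceil100/(\varepsilon^2\gamma)\rceil$ independent uniform pairs. Given such a $\pi$, Chebyshev's inequality yields
$$|\hat\nu-\nu_\pi|\le\sqrt{10\nu_\pi/N}\le\varepsilon(\nu+\gamma)/2$$
with probability at least $0.9$.

Abort if any of the comparisons reaches depth $D=\lceil32\ln(10N)\rceil$. By (5.2), this has probability at most $N(31/32)^D\le0.1$. With this cutoff, the calculation (5.3) bounds the expected cost per pair by $O(K^2D)$. ∎

Finally, a given preference is unlikely to be read at a large node, so it is cheap to change.

**Corollary 6.3.** *Suppose that $h$ undergoes a sequence of single-pair reversals fixed in advance. After the preprocessing of Corollary 6.1, one can maintain a ranking whose expected cost at each time is at most $1+\varepsilon$ times the current optimum. A reversal takes expected time $2^{\mathrm{poly}(1/\varepsilon)}\log^2n$, and a comparison takes expected time $\mathrm{poly}(1/\varepsilon)\log n$.*

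*Proof.* Store the recursion tree, with the elements, random choices and decision rule of each node. A comparison follows one path from the root.

When $\{u,v\}$ is reversed, find the first node containing both elements that is small or has $u$ or $v$ among its draws. If there is none, the pair was never queried and nothing changes. Otherwise re-execute that node with the same random choices, and rebuild its descendants with fresh ones. No node outside its subtree reads the pair, and the rule that selects the node does not depend on the pair's direction. By induction, the tree is distributed as a fresh run on the current tournament.

A node of size $m$ on the path is selected with conditional probability at most $2K/m$. Whatever its draws are, rebuilding its subtree takes expected time $2^{\mathrm{poly}(1/\varepsilon)}m\log n$, by Corollary 6.1 applied to its children. The path has $O(\log n)$ nodes in expectation, and the bound follows. ∎
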